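# Collective schedules: the price of local comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collective schedules problem, voters submit their preferred orders of $n$ tasks of different lengths, and a rule chooses one schedule. Durand and Pascual proposed the PTA Kemeny rule, which uses only pairwise comparisons, and found its total tardiness nearly optimal on random instances. We show that its worst-case ratio is exactly $n-1$, and that no PTA Condorcet consistent rule does better. We then determine how much is gained by comparing more tasks at once. For $2\le k\le n$, consider the rules that see only the lengths and, for each set of $k$ tasks, how many voters order that set in each way. With no limit on the number of voters or on running time, the best ratio of such a rule for total tardiness is
$$\Theta\left(\frac{n}{k\,(1+\ln\min\{k,n/k\})}\right).$$
The lower bound holds for randomized rules and with only two task lengths. The upper bound is attained by a deterministic rule that fulfills reinforcement. A constant ratio thus requires $k=\Omega(n)$, whereas $k=2$ suffices when all lengths are equal.

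## 1 Introduction

We study a group of voters who must agree on the order of shared tasks, such as the phases of a public project. When everyone wants tasks to finish early, a natural measure of a schedule is its total tardiness: each voter counts how much later each task finishes than in her preferred schedule.

Durand and Pascual [8] show that neutral rules and distance-based rules cannot approximate total tardiness. They introduce the Processing Time Aware (PTA) Kemeny rule, to which neither impossibility applies. It fulfills reinforcement and PTA Condorcet consistency, and in their experiments its tardiness is on average within about 2% of the optimum. For tasks of equal length, the Diaconis–Graham inequality [6] shows that it is 2-approximate.

One may therefore hope that weighting comparisons by lengths is enough to control tardiness, perhaps with better weights, or with triples in place of pairs. We determine how far this approach can go.

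**Related work.** Pascual, Rzadca and Skowron [14] introduced collective schedules and the PTA Condorcet principle. They proved that unanimity excludes a constant ratio for tardiness, and gave an instance where the PTA Condorcet schedule has ratio $6/5$. Durand [7] recently proved that minimizing total deviation is NP-hard with three voters. Kumar and Vassilvitskii [11] extend the Diaconis–Graham inequality to weighted items, but the weight of an item also multiplies its cost, which is not the case for tardiness. We know of no earlier worst-case analysis of the tardiness of PTA Kemeny with unequal lengths.

Our information model is that of Halpern, Hossain and Tucker-Foltz [10]. Building on Bentert and Skowron [2], they characterize the scoring rules whose winner can be computed from comparisons of $k$ candidates. Like them, we attach two different orders to two distributions that such comparisons cannot separate. Related constructions appear in [13], and a setwise Kemeny rule is studied in [9]. Candidates have no lengths in these works.

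Several tools come from the polynomial method. Lemma 2 is a classical argument (see [12]), and the duality between polynomials and indistinguishable distributions is developed in [3]. Part of Lemma 3 is an elementary substitute for a theorem of Rakhmanov [15]. Lemma 5 is the amplitude estimation of [4], read as a family of polynomials as in [1].

**Our contribution and map of the paper.** Throughout, $\lambda=1+\ln\min\{k,n/k\}$.

- In Section 3, we prove that PTA Kemeny has ratio exactly $n-1$, the best possible for a PTA Condorcet consistent rule.
- In Section 4, we prove our main result: every rule that uses only comparisons of $k$ tasks has ratio $\Omega(n/(k\lambda))$.
- In Section 5, we build such a rule with ratio $O(n/(k\lambda))$. We do not claim that it is computable in polynomial time.

## 2 Preliminaries

**Definition of the problem and notations.** There are $n\ge2$ tasks, and task $i$ has a positive integer length $p_i$. A schedule $S$ is an order of the tasks, run on one machine without idle time. We write $s_i(S)$ and $C_i(S)$ for the starting and completion times of $i$, and $a\succ_S b$ if $a$ precedes $b$. Let $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a voter with preferred schedule $V$, let
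$$T(S,V)=\sum_i\big(C_i(S)-C_i(V)\big)^+,\qquad K(S,V)=\sum_{a\succ_S b,\ b\succ_V a}p_a .$$

A profile $P$ is a multiset of preferred schedules. Functions of $V$ are extended to profiles by summing over the voters. We allow nonnegative rational multiplicities, since denominators can be cleared.

The *PTA Kemeny rule* minimizes $K(S,P)$. The *ratio* of a rule is the least $\rho$ such that, on every instance with $n$ tasks, the expected tardiness of its output is at most $\rho\min_S T(S,P)$.

Let $v_{ab}$ be the number of voters who put $a$ before $b$. A schedule is *PTA Condorcet consistent* [14] if it puts $a$ before $b$ whenever $p_av_{ba}\le p_bv_{ab}$. A rule is PTA Condorcet consistent if it returns such a schedule whenever one exists.

**Definition 1 ($k$-wise rules).** Two profiles on the same tasks are *$k$-indistinguishable* if every order of every set of $k$ tasks is induced by equally many voters in both. A rule is *$k$-wise* if, for any fixed lengths, its output has the same distribution on $k$-indistinguishable profiles.

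With a fixed tie-breaking order, PTA Kemeny is 2-wise, as are the PTA Copeland and iterative PTA Minimax rules of [14].

A function $F(V)$ is *$k$-wise* if it is a sum of functions that each depend only on the relative order of at most $k$ tasks. Profiles $P$ and $P'$ are $k$-indistinguishable exactly when $F(P)=F(P')$ for all such $F$.

**Facts about polynomials.** We use four classical results [5]. In the first three, $f$ is a polynomial of degree at most $d$ with $|f|\le M$ on $[-1,1]$.

- *Markov's inequality:* $|f'|\le d^2M$ on $[-1,1]$.
- *Bernstein's inequality:* $|f'(t)|\le dM/\sqrt{1-t^2}$ on $(-1,1)$.
- *Growth bound:* $|f(z)|\le M\max_\pm|z\pm\sqrt{z^2-1}|^d$ for complex $z$. Hence $|f(z)|\le Me^{d|z|}$, and $|f|\le4^dM$ on $[-2,2]$.
- *Jackson's theorem:* for $d\ge1$, a function on $[-1,1]$ with an $M$-Lipschitz derivative is uniformly within $O(M/d^2)$ of a polynomial of degree at most $d$.

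The Fejér polynomial $g_D$, of degree $D-1$, is defined by $g_D(\sin^2t)=\sin^2(Dt)/(D^2\sin^2t)$. It satisfies $g_D(0)=1$ and, on $[0,1]$,
$$0\le g_D(x)\le1,\qquad x\,g_D(x)\le D^{-2},\qquad 1-g_D(x)\le2D^2x. \tag{1}$$
The last bound follows from Markov's inequality. All asymptotic notation hides absolute constants.

## 3 PTA Condorcet consistency and tardiness

### 3.1 Inversions and tardiness.

Fix schedules $S$ and $V$ and a task $b$, and write $T=T(S,V)$. A task is *left* if it precedes $b$ in $S$, and *right* if it follows $b$ in $S$. It is *inverted* if its order relative to $b$ is different in $V$. Let $A$ and $B$ be the total lengths of the inverted left tasks and of the inverted right tasks. The tardiness of $b$ is then
$$t_b=(A-B)^+.$$

For a left task $a$, let $[a,b)$ consist of $a$ and the tasks between $a$ and $b$ in $S$. Let $\varphi_a$ be the total length of the inverted tasks that come no later than $a$ in $S$. For $u\ge0$, let $B(u)$ be the time that $S$ spends on inverted tasks during $[C_b(S),C_b(S)+u]$.

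**Lemma 1.**

1. *For every left task $a$, $T\ge\sum_{j\in[a,b)}\min(p_j,\varphi_a)$. Moreover, $T\ge A$.*
2. *If $B(u)<B$, then $u\le T+B(u)$.*

*Proof.* (1) Let $j$ come after $a$ and no later than $b$ in $S$. Among $j$ and its successors in $S$, let $c$ be the first in $V$. Task $c$ comes no later than $b$ in $V$, so it precedes there all the tasks counted in $\varphi_a$. All its predecessors in $V$ precede $j$ in $S$. Therefore
$$[s_j(S)-\varphi_a,\ s_j(S)]\subseteq[s_c(V),\ s_c(S)].$$
The length of the right-hand interval is the tardiness of $c$. The union of the left-hand intervals, over all $j$, thus has measure at most $T$. This union contains the last $\min(p_i,\varphi_a)$ time units of each task $i\in[a,b)$, which proves the first inequality. Its measure is also at least $\varphi_a$, which equals $A$ for the last left task.

(2) Among the inverted right tasks that complete after $C_b(S)+u$ in $S$, let $c$ be the first in $V$. Let $w\ge0$ be the amount of $c$ processed by that time, so that $s_c(S)\ge C_b(S)+u-w$. Each predecessor of $c$ in $V$ is either a left task or an inverted right task completed in $S$ by that time. Hence $s_c(V)\le s_b(S)+B(u)-w$, and $c$ has tardiness at least $u-B(u)$. ∎

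### 3.2 The ratio of the PTA Kemeny rule.

**Theorem 1.** *With any tie-breaking, the PTA Kemeny rule has ratio exactly $n-1$. Every PTA Condorcet consistent rule has ratio at least $n-1$.*

*Proof.* The score $K(S,V)$ is the sum of the quantities $A$ over all choices of $b$. We have $t_b\le A\le T$, and $A=0$ for the first task of $S$. Thus $T\le K\le(n-1)T$, so any minimizer of $K$ is $(n-1)$-approximate.

For the lower bound, take $v\ge3$ voters, two tasks $y$ and $z$ of length $v$, and a sequence $U$ of $n-2$ unit tasks:

| Number of voters | Preferred schedule |
|---|---|
| $v-1$ | $(z,U,y)$ |
| $1$ | $(y,U,z)$ |

Whenever $a$ precedes $b$ in $(U,z,y)$, we have $p_av_{ba}<p_bv_{ab}$. For a unit task against $z$, this reads $v-1<v$. For a unit task or $z$ against $y$, the left side is at most $v$ and the right side is $v(v-1)$. Within $U$, the left side is zero.

So $(U,z,y)$ is the unique PTA Condorcet consistent schedule. It minimizes the contribution of every pair to $K$, so it is also the unique PTA Kemeny schedule. Its tardiness is $(v-1)(n-2)+(v+n-2)=v(n-1)$, while $(z,U,y)$ has tardiness $v+n-2$. The quotient tends to $n-1$ as $v$ grows. ∎

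## 4 A lower bound for $k$-wise rules

**Theorem 2.** *For $2\le k\le n$, every randomized $k$-wise rule has ratio $\Omega(n/(k\lambda))$. This holds even on instances with at most two task lengths, both at most $n$.*

We build two indistinguishable profiles that call for different orders of a large block of unit tasks. Voters who schedule the block slightly late are not hurt by either order. Their votes can then mask those of the voters who need the block on time. We first prove two lemmas which show that this shift can be hidden.

### 4.1 Two extrapolation lemmas.

**Lemma 2.** *For $d\ge1$, there are rationals $c_1,\dots,c_{4d^2}$ with $\sum_j|c_j|\le2$ such that $f(0)=\sum_jc_jf(j)$ for every polynomial $f$ of degree at most $d$.*

*Proof.* Let $M$ be the maximum of $|f|$ on $[0,4d^2]$. Markov's inequality gives $|f'|\le M/2$ there. Hence $M\le\max_j|f(j)|+M/2$, so $|f(0)|\le2\max_j|f(j)|$. Linear programming duality gives the coefficients. They can be taken rational, since they solve a feasible linear system with rational data. ∎

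**Lemma 3.** *Let $k,\ell,\delta,m$ be positive integers with $\ell\le5k$ and $200k\ell\delta\le m$. There are rationals $\alpha_x,\beta_x$, indexed by the integers $-m\le x\le m$, such that*
$$f(0)=\sum_x(\alpha_x+\beta_x)f(x)$$
*for every polynomial $f$ of degree at most $k$, and*
$$\alpha_x=0\ \text{ for }x<\delta,\qquad \sum_x|\alpha_x|\le2,\qquad \sum_x|\beta_x|\Big(1+\frac{k|x|}m\Big)\le8\cdot2^{-\ell}.$$

*Proof.* With maxima taken over integers, let
$$M_1=\max_{\delta\le x\le m}|f(x)|,\qquad M_2=\max_{|x|\le m}\frac{|f(x)|}{1+k|x|/m}.$$
By duality again, it suffices to prove $|f(0)|\le2M_1+8\cdot2^{-\ell}M_2$ for $f\neq0$. Put
$$Q_0(t)=f(mt)\,g_k(t^2),\qquad Q(t)=Q_0(t)(1-t^2)^{3k}.$$
Their degrees are at most $3k$ and $9k$. By (1), $g_k(t^2)\le2/(1+k|t|)$ on $[-1,1]$, so $|Q|\le2M_2$ at the grid points $x/m$.

Let $M=|Q(t_0)|$ be the maximum of $|Q|$ on $[-1,1]$. On $[-\frac12,\frac12]$ we have $|Q_0|\le(4/3)^{3k}M$. The growth bound then gives $|Q_0|\le(16/3)^{3k}M$ on $[-1,1]$, which forces $1-t_0^2\ge3/16$. By Bernstein's inequality, $|Q'(t)|\le21kM$ for $|t|\le|t_0|$. Moving from $t_0$ towards $0$ to the nearest grid point, we obtain $M\le2M_2+21kM/m$. Hence $M\le4M_2$.

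Apply the growth bound and Cauchy's estimate on the circle of radius $j/(9k)$. They show that the coefficient of $t^j$ in $Q$ has absolute value at most $M(25k/j)^j$. So on $[0,\ell/(50k)]$, the polynomial $Q$ is within $\sum_{j>\ell}2^{-j}M=2^{-\ell}M$ of its Taylor polynomial of degree $\ell$ at $0$.

This interval lies in $[0,1]$ and contains the points $j\delta/m$ for $1\le j\le4\ell^2$. At these points $|Q|\le M_1$. Lemma 2, applied to the rescaled Taylor polynomial, gives
$$|f(0)|=|Q(0)|\le2(M_1+2^{-\ell}M)\le2M_1+8\cdot2^{-\ell}M_2.\qquad∎$$

### 4.2 Two indistinguishable profiles.

*Proof of Theorem 2.* Every ratio is at least 1, so we may assume that $n/(k\lambda)$ exceeds a large constant. Set
$$m=\lfloor n/5\rfloor,\qquad \ell=\big\lceil\log_2\min\{k^4,n/k\}\big\rceil,\qquad \delta=\Big\lfloor\frac m{200k\ell}\Big\rfloor.$$
Then Lemma 3 applies, and $\delta=\Omega(n/(k\lambda))$. Let $N=4k^2$ if $k^5<n$, and $N=0$ otherwise. As $n$ is large, $N<m$.

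The instance contains:

- a sequence $Z$ of $3m$ unit tasks;
- a block $G$ of $2\delta\lfloor m/(2\delta)\rfloor$ unit tasks, so that $m/2\le|G|\le m$;
- a task $y$ and a sequence $H$ of $N$ tasks, all of length $2m$.

We add unit tasks to reach a total of $n$. They come last, in a fixed order, in every schedule that we construct, and we omit them from the notation.

Fix an order $G^+$ of $G$. Cut it into runs of $2\delta$ tasks, and exchange the two halves of each run to obtain $G^-$. Each task moves by exactly $\delta$ positions. For $\sigma\in\{+,-\}$, let
$$S^\sigma=(Z,G^\sigma,y,H),\qquad V_0=(Z,y,G^+,H).$$
For integers $|x|\le m$ and $0\le h\le N$, let $\mu^\sigma_{x,h}$ be the distribution of the schedule
$$(y,\ H',\ Z',\ G^\sigma,\ Z\setminus Z',\ H\setminus H').$$
Here $Z'\subseteq Z$ and $H'\subseteq H$ are independent uniform subsets of sizes $m+x$ and $h$, and all subsets inherit their order. We regard $\mu^\sigma_{x,h}$ as a profile of total weight 1. Its voters start $G$ at time $3m+x+2mh$, whereas $S^+$ and $S^-$ start it at time $3m$.

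Take $\alpha,\beta$ from Lemma 3, and $c_h$ from Lemma 2 with $d=k$. If $N=0$, put $\gamma_{x,0}=\alpha_x+\beta_x$. If $N>0$, put $\gamma_{x,0}=\alpha_x$, and $\gamma_{x,h}=\beta_xc_h$ for $h\ge1$. The two profiles are
$$P^\sigma=V_0+\mu^\sigma_{0,0}+\sum_{x,h}\gamma_{x,h}^-\,\mu^\sigma_{x,h}+\sum_{x,h}\gamma_{x,h}^+\,\mu^{-\sigma}_{x,h}.$$

*Fact 1: $P^+$ and $P^-$ are $k$-indistinguishable.*

Under $\mu^\sigma_{x,h}$, the order induced on a set $X$ of $k$ tasks is determined by $\sigma$, $Z'\cap X$ and $H'\cap X$. The probability that $Z'$ contains $i$ given tasks and avoids $j$ others is $(m+x)_i(2m-x)_j/(3m)_{i+j}$, in falling factorials. The same kind of formula holds for $H'$.

So for every $k$-wise function $F$, the value $F(\mu^\sigma_{x,h})$ is a polynomial of degree at most $k$ in each of $x$ and $h$. Lemmas 2 and 3 give $F(\mu^\sigma_{0,0})=\sum\gamma_{x,h}F(\mu^\sigma_{x,h})$. Therefore
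$$F(P^\sigma)=F(V_0)+\sum_{x,h}\gamma^+_{x,h}\big(F(\mu^+_{x,h})+F(\mu^-_{x,h})\big),$$
which does not depend on $\sigma$.

*Fact 2: $T(S^\sigma,P^\sigma)=O(m)$.*

For the voter $V_0$, only $y$ is late, by at most $m$. Now consider a voter of $\mu^{\pm}_{x,h}$, and put $u=x+2mh$.

- Task $y$ is late by at most $4m$.
- The tasks of $Z\setminus Z'$ are not late.
- A task of $Z'$ with rank $i$ in $Z$ is due no earlier than $2m+2mh+i-(2m-x)=i+u$. It is late by at most $u^-$.
- A task of $G$ is late by $u^-$ if the voter uses $G^\sigma$, and by at most $(\delta-u)^+$ otherwise.
- The tasks of $H$ are on time if $h=0$. In any case, each is late by at most $6m+2mN$.

Thus $\mu^\sigma_{0,0}$ costs at most $4m$, and so does $\mu^\pm_{x,0}$ when $x\ge\delta$. Since $\sum|\alpha_x|\le2$, it remains to bound the contribution of $\beta$.

If $N=0$, then $2^\ell\ge n/k$, and $\mu^\pm_{x,0}$ costs at most $4m(1+\delta+|x|)$. As $\delta\le m/k$, Lemma 3 gives $\sum|\beta_x|(1+\delta+|x|)=O(1)$.

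If $N>0$, then $2^\ell\ge k^4$. For $h\ge1$ we have $u\ge m\ge\delta$, so no unit task is late and $\mu^\pm_{x,h}$ costs $O(mk^4)$. These terms have total weight $\sum|\beta_xc_h|\le16/k^4$. In both cases the contribution is $O(m)$.

*Fact 3: every schedule $S$ satisfies $T(S,P^+)+T(S,P^-)\ge m\delta/4$.*

For $i\in Z\cup G$, let $d_i=\min\{C_i(S^+),C_i(S^-)\}$. Count only the tardiness of $Z$ for $V_0$, and that of $G$ for $\mu^+_{0,0}$ and $\mu^-_{0,0}$. This gives
$$T(S,P^+)+T(S,P^-)\ge\sum_{i\in Z\cup G}\big(C_i(S)-d_i\big).$$
The $C_i(S)$ are distinct positive integers, so they sum to at least $1+2+\dots+|Z\cup G|$. The $d_i$ sum to exactly this number minus $|G|\delta/2$. This proves Fact 3.

By Fact 1, a $k$-wise rule has the same output distribution on both profiles. By Fact 3, its expected tardiness is at least $m\delta/8$ on one of them. By Fact 2, its ratio is $\Omega(\delta)$. ∎

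## 5 A matching rule

**Theorem 3.** *For $2\le k\le n$, there is a deterministic $k$-wise rule that fulfills reinforcement and has ratio $O(n/(k\lambda))$, whatever the task lengths.*

Reinforcement means that a schedule returned for two disjoint groups of voters is also returned for their union. For bounded $k$, PTA Kemeny with a fixed tie-breaking order suffices by Theorem 1. We therefore assume that $k$ exceeds a large constant. Put
$$L=1+\lambda/10,\qquad \Lambda=e^L=O(k^{0.1}),\qquad \eta=\frac1{kL}.$$

Fix $S$ and $b$, and keep the notation of Section 3.1. Let $\xi_a\in\{0,1\}$ indicate whether task $a$ is inverted. A polynomial of degree at most $k-1$ in the $\xi_a$ is a $k$-wise function of $V$. We will build such a polynomial $F_b$ satisfying, for every $V$,
$$t_b\le F_b\le O(\Lambda t_b+\eta T). \tag{2}$$

### 5.1 Two polynomial tools.

The first lemma trades a multiplicative error for a smaller additive error. This trade produces the logarithm in Theorem 3.

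**Lemma 4.** *There is a polynomial $q$ of degree at most $k/4$ with $x^+\le q(x)\le O(\eta+\Lambda x^+)$ on $[-1,1]$.*

*Proof.* Let $d=\lfloor k/8\rfloor$ and $\theta=L/d\le1$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, put
$$q_1(x)=\frac2{dL}\Big(1+\mathcal T_d\big(1+x(\theta-x)\big)\Big).$$
On $[-1,1]\setminus[0,\theta]$, the argument of $\mathcal T_d$ lies in $[-1,1]$, so $0\le q_1\le4/(dL)$.

For $0\le z\le\theta^2/4$, write $1+z=\cosh t$ with $0\le t\le\theta$. The derivative $\mathcal T_d'(1+z)=d\sinh(dt)/\sinh t$ lies between $d^2$ and $d^2\Lambda$. It follows that $0\le q_1(x)\le4/(dL)+2\Lambda x$ on $[0,\theta]$, and that $q_1(x)\ge x$ on $[0,\theta/2]$.

Next let $f(x)=\int_0^{x^+}\min(4t/\theta,2)\,dt$. Then $0\le f(x)\le2x^+$, and $f(x)\ge x$ for $x\ge\theta/2$. The derivative of $f$ is $(4/\theta)$-Lipschitz. Jackson's theorem gives a polynomial $q_2$ of degree at most $d$ with $f\le q_2\le f+O(1/(dL))$. Take $q=q_1+q_2$. ∎

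**Lemma 5.** *Let $\varepsilon=k^{-0.95}$. There is a random estimate $\hat x$ of $x\in[0,1]$, with values in a fixed finite subset of $[0,1]$, such that:*

1. *the probability of each value is a polynomial in $x$ of degree $O(k^{0.95}\log k)$;*
2. *with probability at least $1-k^{-6}$, we have $x-\varepsilon\sqrt x\le\hat x\le x$.*

*Proof.* Let $D=\lceil12\pi/\varepsilon\rceil$, and write $x=\sin^2t$. Draw $j\in\{0,\dots,D-1\}$ with probability
$$\tfrac12\,g_D\big(\sin^2(t-\pi j/D)\big)+\tfrac12\,g_D\big(\sin^2(t+\pi j/D)\big).$$
These numbers sum to 1, because $g_D(\sin^2u)$ is a trigonometric polynomial in $2u$ of degree less than $D$ with constant term $1/D$. Each of them is even in $t$, and is hence a polynomial of degree less than $D$ in $\cos2t=1-2x$.

By (1), the probability that $\pi j/D$ is farther than $3\pi/D$ from both $t$ and $-t$, modulo $\pi$, is at most $2\sum_{i\ge3}1/(4i^2)<1/4$. So $\sin(\pi j/D)$ is within $\varepsilon/4$ of $\sqrt x$ with probability at least $3/4$. The median $w$ of $O(\log k)$ independent copies has this accuracy with probability at least $1-k^{-6}$. Take $\hat x=((w-\varepsilon/4)^+)^2$. ∎

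### 5.2 Estimating tardiness at one scale.

These tools need inputs in a known range, whereas lengths are arbitrary. For each *scale* $r\in\{1,2,4,\dots\}$, let $U_r$ be the set of left tasks $a$ with
$$\sum_{j\in[a,b)}\min\big(p_j,\ \max(p_a,r/k^2)\big)\le r.$$
Dividing by $r$ shows that these sets are nested. For large $r$, they contain all the left tasks. Let $A_r$ be the total length of the inverted tasks of $U_r$, with $A_{1/2}=0$. Put $\kappa=2+2\ln k$.

**Lemma 6.**

1. *For $u>0$, at most $r/u$ tasks of $U_r$ have length at least $u$. The total length of $U_r$ is at most $\kappa r$.*
2. *If $T\le r$, then $A-A_r\le r/k^2$.*

*Proof.* (1) Apply the definition of $U_r$ to its earliest task of length at least $u$. Every such task contributes at least $u$ to the sum, which proves the first claim. In the same way, the tasks of length at most $r/k^2$ have total length at most $r$. There are at most $k^2$ other tasks, and the $i$-th longest has length at most $r/i$. Summing gives the second claim.

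(2) Suppose that $A-A_r>r/k^2$. Let $a$ be the last inverted left task of $S$ outside $U_r$. Then $\varphi_a\ge\max(p_a,r/k^2)$. By Lemma 1, the sum defining $U_r$ is at most $T\le r$. So $a\in U_r$, a contradiction. ∎

**Lemma 7.** *For each scale $r$, there is a polynomial $\Phi_r$ in the $\xi_a$, of degree at most $k/2$, such that for every $V$,*
$$(A_r-B)^+\le\Phi_r\le O\big(\Lambda t_b+\eta(r+T)\big)\qquad\text{and}\qquad\Phi_r=O(k^3r).$$

*Proof.* Call a task of $U_r$ *long* if its length exceeds $r/\sqrt k$, and *short* otherwise. There are at most $\sqrt k$ long tasks. Let $c$ be the total length of those that are inverted.

Let $J=\lceil2\log_2k\rceil$ and $R_j=2^jr$ for $0\le j\le J$, with $R_{-1}=0$. Lay the short tasks end to end from $0$, in the reverse of their order in $S$. They fit in $[0,\kappa r]\subseteq[0,R_J]$. Let $x_j$ be the length covered by the inverted ones within $[R_{j-1},R_j]$, and let $y_j=B(R_j)-B(R_{j-1})$. Both are linear in $\xi$ and lie in $[0,R_j]$. Put
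$$W=c+\sum_{j=0}^J(x_j-y_j)=A_r-B(R_J).$$

*Fact 1: if $x_j>0$, then $R_j\le2\kappa r$. If $x_j\ge r/\sqrt k$ or $y_j>0$, then $R_j\le r+4T+2W^-$.*

The first claim and the case $j=0$ are immediate, so let $j\ge1$. If $x_j\ge r/\sqrt k$, let $a$ be the task contributing to $x_j$ that is nearest to the origin. Then $\varphi_a\ge x_j$, which is at least the length of every short task. The short tasks of $[a,b)$ cover $[0,R_{j-1}]$, so Lemma 1 gives $R_{j-1}\le T$. If $y_j>0$, Lemma 1 gives
$$R_{j-1}\le T+B(R_J)=T+A_r-W\le2T+W^-.$$

*Fact 2: $(A_r-B)^+\le W^+\le t_b+2\kappa T/k^2$.*

Only the upper bound needs an argument, and only when $W>0$ and $B(R_J)<B$. In that case Lemma 1 gives $k^2r\le R_J\le T+A_r\le2T$. Hence $W\le\kappa r\le2\kappa T/k^2$.

*The construction.* We describe a random experiment and then take its expectation. Read the variables of the long tasks, which determines $c$. Apply Lemma 5 independently to each $x_j/R_j$ and $y_j/R_j$, and rescale to obtain estimates $\hat x_j,\hat y_j$. Let $i$ be the largest $j$ with $\max(\hat x_j,\hat y_j)\ge R_j/\sqrt k$, or $0$ if there is none. Put
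$$\widehat W=c+\sum_j(\hat x_j-\hat y_j),\qquad \widetilde W=c+\sum_{j\le i}(x_j-y_j)+\sum_{j>i}(\hat x_j-\hat y_j).$$
The output is
$$Y=\begin{cases}0&\text{if }\widehat W<-4\varepsilon R_i,\\ \widetilde W&\text{if }\widehat W>4R_i,\\ 8R_i\,q\big(\widetilde W/(8R_i)\big)&\text{otherwise.}\end{cases}$$

We always have $|\widetilde W-\widehat W|\le4R_i$. So $q$ is evaluated only on $[-1,1]$, and $0\le Y\le O(\Lambda R_J)=O(k^3r)$.

Once the long variables and the estimates are fixed, $Y$ is a polynomial in $\xi$ of degree at most $k/4$. Summing over these outcomes shows that $\mathbb E[Y]$ is a polynomial of degree at most $\sqrt k+O(k^{0.95}\log^2k)+k/4\le k/2$.

*The error.* Suppose that all estimates satisfy the guarantee of Lemma 5. Then $|\widetilde W-\widehat W|\le4\varepsilon R_i$, so $Y\ge\widetilde W^+$ in all three cases.

For $j>i$, the estimates are below $R_j/\sqrt k$, which forces $x_j,y_j\le4R_j/\sqrt k$. Each of these quantities is therefore underestimated by at most $2k^{-1.2}R_j$, and is estimated exactly if it is zero. By Fact 1, summing the geometric series gives
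$$W-O(k^{-1.2}\kappa r)\le\widetilde W\le W+O(k^{-1.2})(r+T+W^-). \tag{3}$$
The left inequality yields $Y\ge W^+-O(\eta r)$.

To bound $Y$ from above, we may assume that $\widehat W\ge-4\varepsilon R_i$, so that $\widetilde W\ge-8\varepsilon R_i$. Fact 1 and the choice of $i$ give $R_i\le r+4T+2W^-$. With (3), this implies $W^-\le O(\varepsilon)(r+T+W^-)$. Since $k$ is large, $W^-\le r+T$, and hence $R_i=O(r+T)$. Now use Lemma 4, inequality (3), Fact 2 and $\Lambda k^{-1.2}=O(\eta)$:
$$Y=O\big(\eta R_i+\Lambda\widetilde W^+\big)=O\big(\Lambda t_b+\eta(r+T)\big).$$

Some estimate fails with probability $O(k^{-6}\log k)$. As $Y$ and $W^+$ are always $O(k^3r)$, failures change these two bounds by $O(\eta r)$ in expectation. Take $\Phi_r=\mathbb E[Y]+C\eta r$ for a large enough absolute constant $C$. ∎

### 5.3 Combining the scales.

*Proof of Theorem 3.* Let $D=\lceil k^{0.9}\rceil$ and $\nu=\lceil5\log_2k\rceil$. For each scale $r$, put
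$$\Delta_r=A_r-A_{r/2},\qquad u_r=g_D\Big(\frac{\Delta_r}{\kappa r}\Big),\qquad w_r=(1-u_r)\prod_{j=1}^{\nu}u_{2^jr},$$
and define
$$F_b=\sum_r\big(w_r\Phi_r+u_r\Delta_r\big).$$
The sum is finite, since $\Delta_r$ is identically zero for large $r$. Its degree is at most $(\nu+1)D+k/2\le k-1$. We now check (2).

Mark each scale $r$ independently with probability $1-u_r$. Let $R$ be the largest marked scale, or $1/2$ if there is none. Then $\Pr[R=r]\le w_r$, and
$$t_b\le(A_R-B)^++\sum_{r\text{ unmarked}}\Delta_r.$$
Taking expectations and using Lemma 7 gives $t_b\le F_b$.

If $T=0$, every $\Delta_r$ vanishes and $F_b=0$. Otherwise, let $r^*$ be the scale with $T\le r^*<2T$. By Lemma 6, $\sum_{r>r^*}\Delta_r\le2T/k^2$. Using (1),
$$\sum_ru_r\Delta_r\le\sum_{r\le r^*}\frac{\kappa r}{D^2}+\frac{2T}{k^2}=O(\eta T).$$
We split $\sum_r w_r\Phi_r$ into three parts and apply Lemma 7 to each.

- For $r>r^*$, (1) gives $w_r\le2k^2\Delta_r/r$. Over these scales, $\sum rw_r\le4T$ and so $\sum w_r\le4$. They contribute $O(\Lambda t_b+\eta T)$.
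- For $2^{-\nu}r^*\le r\le r^*$, the events "$r$ is marked and the next $\nu$ scales are not" are disjoint, so $\sum w_r\le1$. These scales contribute $O(\Lambda t_b+\eta T)$.
- The scales $r<2^{-\nu}r^*$ contribute $O(k^32^{-\nu}r^*)=O(T/k^2)$.

This proves (2). Let $F(S,V)=\sum_bF_b$. For each $S$, this is a $k$-wise function of $V$, and
$$T(S,V)\le F(S,V)\le O(\Lambda+n\eta)\,T(S,V).$$
Since $\Lambda\lambda=O(\min\{k,n/k\})$, the factor is $O(n/(k\lambda))$.

The rule that minimizes $F(S,P)$, breaking ties by a fixed order on schedules, is therefore $k$-wise and has the required ratio. It fulfills reinforcement because its score is a sum over the voters. ∎

## 6 Discussion and conclusion

The table gathers the best possible ratios for total tardiness.

| Class of rules | Best ratio | Attained by |
|---|---|---|
| PTA Condorcet consistent | exactly $n-1$ | PTA Kemeny |
| $k$-wise, $k$ fixed | $\Theta(n)$ | PTA Kemeny |
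| $k$-wise, $2\le k\le n$ | $\Theta(n/(k\lambda))$ | the rule of Section 5 |

In the worst case, no reweighting of pairs, triples or larger sets of bounded size improves on PTA Kemeny by more than a constant factor. A constant ratio is possible if and only if the rule compares a constant fraction of the tasks at once.

The profiles of Section 4 have many voters, and we do not know the optimal ratio as a function of the number of voters. It also remains open whether the guarantee of Theorem 3 can be attained efficiently, and what the corresponding ratio is for total absolute deviation.
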